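# Varying-Coefficient Additive Models with Rough Components: Minimax Exponents and Linear Relations Among the Coefficient Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a varying-coefficient additive model, each covariate acts on a functional response through the product of a coefficient function and an additive component. We determine how accurately the coefficient functions can be jointly estimated when the components are unknown. The covariate density is only assumed to be bounded above and below, and the components have given $L^2$ smoothness indices. With three or more covariates, we find the local minimax rate, up to a factor $n^{o(1)}$, at every configuration of coefficient functions interior to a Hölder ball and for any common number of measurements per curve. The oracle rate is attained when all indices are at least $1/2$. Below $1/2$ the rate depends on the linear relations among the coefficient functions: each linearly dependent set limits the exponent to the harmonic mean of the indices of its two *smoothest* components. One estimator attains the resulting exponent without knowing the relations.

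**Key Words:** additive structure, functional data, local minimax rate, rough design, varying-coefficient models.

## 1 INTRODUCTION

The varying-coefficient additive model of Zhang & Wang (2013) relates a random curve $W(t)$ to covariates $\mathbf Z=(Z_1,\ldots,Z_d)^\top$ through

$$m(t,\mathbf z)=E\{W(t)\mid \mathbf Z=\mathbf z\}=\beta_0(t)+\sum_{k=1}^d\beta_k(t)\phi_k(z_k).\tag{1}$$

Suppose that $n$ curves are each measured at $N$ random times, and that the $\beta_k$ have smoothness $s$. If the $\phi_k$ were known, the $\beta_k$ could be estimated at the oracle rate

$$\omega_n=n^{-1/2}+(nN)^{-s/(2s+1)},$$

which is the rate for a mean function (Cai & Yuan (2011)). Zhang & Wang plug in estimates of the $\phi_k$, and their bound inherits the nonparametric rate of those estimates. They interpret the loss as an errors-in-variables effect, and obtain the root-$n$ rate when the $\phi_k$ lie in known finite-dimensional spaces. This leaves open how much of the loss is unavoidable.

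We answer this question under their assumption on the covariates, a joint density bounded above and below. Let $r_1\le\cdots\le r_d$ be the $L^2$ smoothness indices of the $\phi_k$, capped at $1/2$. Write $H(a,b)=2/(a^{-1}+b^{-1})$. For a set $I$ of at least two indices, let $H(I)$ be the harmonic mean of the two largest $r_k$, $k\in I$. For $\boldsymbol\beta=(\beta_1,\ldots,\beta_d)$ define

$$h(\boldsymbol\beta)=\min\Big[H(r_1,\tfrac12),\ \min\big\{H(I):(\beta_k)_{k\in I}\text{ is linearly dependent}\big\}\Big],\tag{2}$$

where $\min\emptyset=\infty$. Our main result is that, for $d\ge3$ and under the assumptions in Appendix A, the minimax rate for $\boldsymbol\beta$ near any interior configuration $\boldsymbol\beta^\circ$ is

$$\omega_n+n^{-h(\boldsymbol\beta^\circ)+o(1)}.$$

Smoothness alone therefore does not determine the rate. For example, take $(r_1,r_2,r_3)=(1/10,1/8,1/6)$. The exponent is $1/6$ if the three coefficient functions are linearly independent. It is $1/7$ if their only relation is $\beta_3=(\beta_1+\beta_2)/2$, it is $1/8$ if their only relation is $\beta_1=\beta_3$, and it is $1/9$ if $\beta_1=\beta_2$. This phenomenon comes from the product form in (1). It has no counterpart for a scalar response, where all components act in the same direction.

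Later work on model (1) treats smooth components. It covers longitudinal covariates and root-$n$ limits in dense designs (Zhang et al. (2020), Hu et al. (2020, 2021)). The same structure appears as a factor model in Connor et al. (2012). For scalar additive models, Horowitz et al. (2006), van de Geer & Muro (2014) and Wahl (2014) give sufficient conditions for oracle rates, the last by using nearly $n$ nuisance basis functions. Differencing unusually close pairs of observations is a known device for rough nuisance functions (Robins et al. (2008), Shen et al. (2020), Gao & Han (2020)). Exponents of the form $H(r,1/2)$, and harmonic means of two smoothness indices, already occur in that literature, notably in Gao & Han (2020). Aronow & Lopatto (2026) study variance estimation under rough designs. The contribution here is the minimum over dependent sets in (2), with both the upper and the lower bound.

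Section 2 constructs the estimator, Section 3 states the rates, and Section 4 discusses their scope. Assumptions and proofs are in the appendices.

## 2 METHODOLOGY

We observe $\mathbf Z_i\in[0,1]^d$, $T_{ij}\in[0,1]$ and

$$Y_{ij}=m(T_{ij},\mathbf Z_i)+U_i(T_{ij})+e_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,N,$$

where $U_i$ is a centred process and $e_{ij}$ is measurement error. The model is identified by $E\phi_k(Z_k)=0$ and $\int\beta_k=1$ for $k\ge1$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. The phrase "$K$ bins" means the partition of $[0,1]$ into $K$ equal intervals.

### 2.1 Estimation

Split the subjects into four parts of size $n'=\lfloor n/4\rfloor$. Estimators are defined arbitrarily on the events, of vanishing probability, where a step is not well defined.

**Step I**

This step replaces each curve by a vector of dimension at most $d$.

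On the first part, regress $Y_{i1}$ on $(T_{i1},\mathbf Z_i)$ by averaging over about $n^{1/2}$ equal cubes, and truncate the fit $\tilde m$ at a bound for $|m|$. The pilot estimate $\tilde\phi_k(z_k)$ is the integral of $\tilde m$ over all its other arguments, centred so that $\int\tilde\phi_k=0$.

Let $V$ be the space of piecewise polynomials of degree $\lceil s\rceil-1$ on $J=\lceil(nN)^{1/(2s+1)}\rceil$ bins. Let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product at the time points of the second part, and put $\mathcal Y_i(g)=N^{-1}\sum_jg(T_{ij})Y_{ij}$. Define $\hat G_k\in V$ by requiring that, for all $g\in V$, $\langle\hat G_k,g\rangle_n$ equal the sample covariance of $\tilde\phi_k(Z_{ik})$ and $\mathcal Y_i(g)$ over the second part. Set $\hat S=\operatorname{span}(\hat G_1,\ldots,\hat G_d)$. For a subject in the last two parts, define $y_i\in\hat S$ by

$$\langle y_i,g\rangle_n=\mathcal Y_i(g),\qquad g\in\hat S.$$

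**Step II**

This step gives an initial estimate of each $\beta_k$.

Let $a_k\le b_k$ be the two smallest entries of the list formed by $r_l$, $l\ne k$, and two copies of $1/2$. Put $K=\lceil n^{2b_k/(a_k+b_k)}\rceil$ and $M=n^2/K$. Among the covariates other than $Z_k$, give $K$ bins to one with smallest $r_l$, and $\lceil c_0M\rceil$ bins to each of the rest. Here $c_0$ is a small constant.

On the third part, let $(w_i)$ be the least squares residuals of $\tilde\phi_k(Z_{ik})$ on a constant and all these bin indicators. Set

$$\tilde\beta_k=\sum_iw_iy_i\Big/\int\sum_iw_iy_i .$$

**Step III**

This step exploits the linear independences found in Step II.

Put $\kappa=1/\log n$. Call $I$ *nearly dependent* if $\|\sum_{k\in I}c_k\tilde\beta_k\|<\kappa$ for some unit vector $(c_k)$. Define $\hat h$ by (2), with nearly dependent sets in place of dependent ones. Let

$$q=\#\{l:r_l<\hat h\},\qquad \ell(j)=\#\{l:H(r_l,r_j)<\hat h\}\le q\quad(j>q).$$

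Take $\lambda=\kappa^{-5}$, $\gamma=\kappa^{10d+13}$, $T_n=\lceil\kappa^{-10d-17}\rceil$ and a large fixed integer $R$. Cut the fourth part into $RT_n$ batches of size $\nu=\lfloor n'/(RT_n)\rfloor$. Put $\delta=\nu^{-\hat h}$ and $K_l=\lceil\delta^{-1/r_l}\rceil$, and let $\psi_l$ be the bin average of $\tilde\phi_l$ on $K_l$ bins.

Starting from $\hat\beta_k=\tilde\beta_k$, perform the following round $R$ times, each time on $T_n$ fresh batches.

Let $\Theta$ consist of all $\vartheta=(\theta_1,\ldots,\theta_d,f_{q+1},\ldots,f_d)$ such that

- $\theta_k\in\hat S$, with $\int\theta_k=0$ if $k\le q$;
- $f_j$ is a step function on $K_j$ bins, orthogonal to $1$ and $\psi_j$.

Give $\Theta$ the product $L^2$ inner product, and define the $\hat S$-valued function

$$v_\vartheta(\mathbf z)=\sum_{k=1}^d\theta_k\psi_k(z_k)+\sum_{j>q}\hat\beta_jf_j(z_j).$$

There are $q+1$ *levels*. At level $l$, let $\Pi_l$ be the projection onto the orthogonal complement of $\{\hat\beta_k:k\le q,\ k\neq l\}$. Let $\vartheta^{(l)}$ be $\vartheta$ with $f_j$ set to zero whenever $l\le\ell(j)$. For $l\le q$, let $\chi_l(\mathbf z,\mathbf z')$ equal $K_l$ if $z_l$ and $z_l'$ share one of the $K_l$ bins, and zero otherwise. Put $\chi_{q+1}=1$.

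Write $\Delta$ for the difference between two subjects $i$ and $i'$. Batch $t$ defines $\hat g_t(\vartheta)\in\Theta$ through

$$\langle\hat g_t(\vartheta),\vartheta'\rangle=\sum_{l=1}^{q+1}\frac{\lambda^l}{\nu(\nu-1)}\sum_{i\ne i'}\chi_l(\mathbf Z_i,\mathbf Z_{i'})\big\langle\Pi_l\Delta(y-v_\vartheta),\Delta v_{\vartheta'^{(l)}}\big\rangle,\qquad\vartheta'\in\Theta.\tag{3}$$

Iterate $\vartheta_t=\vartheta_{t-1}+\gamma\hat g_t(\vartheta_{t-1})$ from $\vartheta_0=0$. With $\theta_k$ taken from $\vartheta_{T_n}$, end the round by the update

$$\hat\beta_k\leftarrow\hat\beta_k+\theta_k-\hat\beta_k\int\theta_k.\tag{4}$$

### 2.2 Remarks

Reducing the bias from $\phi_l$ to $\delta$ requires about $K_l$ bins, which may far exceed $n$. Comparing subjects in the same bin removes that component and leaves about $n^2/K_l$ pairs. These pairs can support the fitting of another component $\phi_j$ when $K_j\lesssim n^2/K_l$, that is, when $H(r_l,r_j)\ge\hat h$.

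A functional response offers two further operations. A component can be removed without discarding subjects, by projecting out its coefficient function. It can also be learned in one direction of the response space and subtracted in another. Equation (3) does both: each $f_j$ is subtracted at every level, but is updated only from levels with enough pairs. The iteration is then no longer a gradient descent, and the weights $\lambda^l$ keep it stable.

## 3 ASYMPTOTIC PROPERTIES

Let $\mathcal P$ be the class of models satisfying Assumptions 1–5 in Appendix A. An *interior configuration* is a vector $\boldsymbol\beta^\circ$ whose entries integrate to one and have Hölder norm strictly below the bound in Assumption 3. Let $\mathcal P(\boldsymbol\beta^\circ,\epsilon_0)$ be the subclass on which $\max_{1\le k\le d}\|\beta_k-\beta_k^\circ\|\le\epsilon_0$. Throughout, $d$ is fixed and $N=N_n\ge1$ is arbitrary.

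### 3.1 Upper bounds

**PROPOSITION 1.** *For every $d\ge1$ and $1\le k\le d$, uniformly over $\mathcal P$,*

$$\|\tilde\beta_k-\beta_k\|=O_p\big(\omega_n+n^{-H(a_k,b_k)}\big).$$

**THEOREM 1.** *There is a constant $C$ with the following property. For every interior configuration $\boldsymbol\beta^\circ$ there is an $\epsilon_0>0$ such that, uniformly over $\mathcal P(\boldsymbol\beta^\circ,\epsilon_0)$,*

$$\max_{1\le k\le d}\|\hat\beta_k-\beta_k\|=O_p\big\{\omega_n+n^{-h(\boldsymbol\beta^\circ)}(\log n)^C\big\}.$$

*Remark 1.* The estimator uses the constants defining $\mathcal P$, including the smoothness indices. It does not use $\boldsymbol\beta^\circ$, the design densities or the covariance of $U$.

### 3.2 Lower bounds

Call $\rho_n$ a *lower bound* on a class if, for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\check{\boldsymbol\beta}}\ \sup\ \operatorname{pr}\Big(\max_{1\le k\le d}\|\check\beta_k-\beta_k\|\ge c\rho_n\Big)>0,$$

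where the infimum is over all estimators and the supremum is over the class.

**THEOREM 2.** *For every interior configuration $\boldsymbol\beta^\circ$ and every $\epsilon_0>0$, the following are lower bounds on $\mathcal P(\boldsymbol\beta^\circ,\epsilon_0)$:*

*(a) $\omega_n$;*

*(b) $n^{-H(r_1,1/2)}$, if $d\ge2$;*

*(c) $n^{-H(I)-\epsilon}$, if $d\ge3$, $(\beta_k^\circ)_{k\in I}$ is linearly dependent and $\epsilon>0$.*

*Hence, for $d\ge3$ and small $\epsilon_0$, the minimax rate on $\mathcal P(\boldsymbol\beta^\circ,\epsilon_0)$ is $\omega_n+n^{-h(\boldsymbol\beta^\circ)+o(1)}$.*

*Remark 2.* When every index in $I$ is below $1/2$, the proof of (c) makes the noiseless curves $m(\cdot,\mathbf Z_i)$ indistinguishable under two hypotheses. The obstruction therefore persists for curves observed completely and without noise. The covariate densities in that proof converge uniformly to the uniform density.

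*Remark 3.* The restriction $d\ge3$ is needed. Proposition 1 and parts (a) and (b) give the exact rate $\omega_n$ for $d=1$, and $\omega_n+n^{-2r_1/(2r_1+1)}$ for $d=2$, at every interior configuration.

### 3.3 Consequences

*Remark 4.* For $d\ge2$, the root-$n$ rate is attainable if and only if $r_1=1/2$ and $N\gtrsim n^{1/(2s)}$. Components of bounded variation have $r_k=1/2$. In particular, the errors-in-variables term in Theorem 2 of Zhang & Wang (2013) can be removed entirely for the twice differentiable components that they discuss.

*Remark 5.* Let $d\ge3$. Suppose that the $\beta_k^\circ$ span a space of dimension $p<d$ and that any $p$ of them are independent. Then

$$h(\boldsymbol\beta^\circ)=\min\{H(r_1,\tfrac12),\,H(r_p,r_{p+1})\}.$$

The additive submodel has $p=1$. Each further dimension moves the limiting pair one place up the smoothness ordering. When $p=d$ the second term disappears.

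## 4 DISCUSSIONS

Under the assumptions of Appendix A, formula (2) gives the polynomial cost of not knowing the additive components. It shows that time variation helps estimation: rough components with linearly independent time profiles cost no more than the roughest one alone, up to logarithms.

The results have several limits. A factor $n^{o(1)}$ separates the bounds when a dependent set determines the exponent. The loss is the largest error over $k$, and an individual $\beta_k$ may be easier to estimate. The upper bounds cover Hölder components, but the lower bounds use step functions and are proved for the larger $L^2$ smoothness classes. We do not address adaptation to unknown smoothness. Finally, the tuning of Step III is chosen for the proof and is not a recommendation for moderate samples.

## APPENDIX A: Assumptions

Fix $s>0$, $0<r_1\le\cdots\le r_d\le1/2$, $0<m_0<1<M_0$ and $B\ge13$.

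*Assumption 1.* Subjects are independent and identically distributed. Within a subject, $\mathbf Z_i$, $U_i$, the $T_{ij}$ and the $e_{ij}$ are mutually independent. The $T_{ij}$ have a common density $f_T$ with values in $[m_0,M_0]$.

*Assumption 2.* The density $p$ of $\mathbf Z$ on $[0,1]^d$ has values in $[m_0,M_0]$.

*Assumption 3.* Each of $\beta_0,\ldots,\beta_d$ has Hölder norm of order $s$, including the supremum norm, at most $B$. For $k\ge1$, $\int\beta_k=1$.

*Assumption 4.* For each $k$, $|\phi_k|\le B$, $E\phi_k(Z_k)=0$, $\operatorname{var}\phi_k(Z_k)\ge1/B$, and

$$\int_0^{1-u}\{\phi_k(z+u)-\phi_k(z)\}^2dz\le B^2u^{2r_k},\qquad0<u<1.$$

*Assumption 5.* The process $U$ and the identically distributed errors are centred, with $\sup_tEU(t)^2\le B$ and $Ee_{ij}^2\le B$.

The variance bound in Assumption 4 keeps $\beta_k$ identifiable. The condition $B\ge13$ places $\phi^\circ(z)=z-1/2$ strictly inside the class. Nothing is lost by capping $r_k$ at $1/2$, because the lower bounds take $\phi_k$ to be linear whenever $r_k=1/2$.

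## APPENDIX B: Proofs

The positive constants $c,C$ may change from line to line, and $L_n$ denotes any factor bounded by $C(\log n)^C$. Euclidean norms are written $|\cdot|$. For a real or vector-valued $f$ on $[0,1]$, let $\|f\|_*$ be the $L^2$ norm of $f-\int f$.

If $\bar\phi_k$ is the bin average of $\phi_k$ on $K$ bins, then

$$\|\phi_k-\bar\phi_k\|^2\le K\int_0^{1/K}\!\!\int_0^{1-u}\{\phi_k(z+u)-\phi_k(z)\}^2dz\,du\le B^2K^{-2r_k}.\tag{5}$$

### Reduction to a finite-dimensional response

**LEMMA 1.** *Given the first two parts, the remaining $(y_i,\mathbf Z_i)$ are independent and identically distributed. With probability tending to one,*

$$E(y\mid\mathbf Z)=\beta_0^*+\sum_{k=1}^d\beta_k^*\phi_k^*(Z_k),\qquad E(\|y\|^2\mid\mathbf Z)\le C,$$

*where $\beta_k^*\in\hat S$. For $k\ge1$, $\int\beta_k^*=1$ and, uniformly over $\mathcal P$,*

$$\|\beta_k^*-\beta_k\|=O_p(\omega_n),\qquad\phi_k^*=\{1+O_p(\omega_n)\}\phi_k,\qquad\|\tilde\phi_k-\phi_k^*\|_*=O_p(n^{-c}).$$

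*Proof.* When the regression function and conditional variance are bounded, truncated least squares on a $D$-dimensional space has risk at most $CD\log n/n$ plus eight times the squared approximation error (Györfi et al. (2002), Theorem 11.3). Together with (5), this gives $\|\tilde\phi_k-\phi_k\|_*=O_p(n^{-c})$.

Bernstein's inequality in each of the $J$ bins shows that the empirical and $L^2$ norms are equivalent on $V$ with probability tending to one. Summing variances over an orthonormal basis of $V$ gives

$$\sup_{g\in V,\|g\|=1}\Big|\langle\beta_k,g\rangle_n-\int\beta_kgf_T\Big|=O_p[\{J/(nN)\}^{1/2}]=O_p(\omega_n).$$

Also $\beta_k$ is within $CJ^{-s}$ of $V$ in supremum norm. Consequently, simultaneously for all subspaces $S\subset V$, the solution $\beta_k^S\in S$ of $\langle\beta_k^S,g\rangle_n=\int\beta_kgf_T$, $g\in S$, satisfies

$$\|\beta_k^S-\beta_k\|\le C\operatorname{dist}(\beta_k,S)+O_p(\omega_n).\tag{6}$$

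Let $\Sigma_{kl}$ be the sample covariance of $\tilde\phi_k(Z_{ik})$ and $\phi_l(Z_{il})$. Given the pilots and the covariates, the linear functional defining $\hat G_k$ has mean $g\mapsto\int\sum_l\Sigma_{kl}\beta_lgf_T$. Its variances sum, over an orthonormal basis of $V$, to at most $Cn^{-1}(E\|Uf_T\|^2+J/N)\le C\omega_n^2$. By (6), $\|\hat G_k-\sum_l\Sigma_{kl}\beta_l\|=O_p(\omega_n)$.

The matrix $\Sigma$ is within $o_p(1)$ of the covariance matrix of the $\phi_l(Z_l)$, whose eigenvalues are at least $m_0\min_l\|\phi_l\|_*^2\ge c$. Hence $\operatorname{dist}(\beta_k,\hat S)=O_p(\omega_n)$ for $k\ge1$.

Now $E(y\mid\mathbf Z)=\beta_0^{\hat S}+\sum_k\beta_k^{\hat S}\phi_k(Z_k)$. Apply (6), divide $\beta_k^{\hat S}$ by its integral, and multiply $\phi_k$ by the same number. The second moment bound follows from norm equivalence and $\dim\hat S\le d$. □

### Proposition 1

*Proof of Proposition 1.* Condition on the first two parts. Let $Q$ be the residual projection of Step II, and write $\rho=n^{-H(a_k,b_k)}$. Then $K\ge n$, and $K^{-a_k}$, $M^{-b_k}$ and $M^{-1/2}$ are all $O(\rho)$.

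We first show that $\operatorname{rank}Q\ge cM$ with probability tending to one. This is clear for $d=1$. Otherwise, the number of the $K$ bins holding at least two subjects has mean at least

$$K\binom{n'}2(m_0/K)^2(1-M_0/K)^{n'-2}\ge cM.$$

Its variance is at most its mean, because multinomial counts are negatively associated. The rank of $Q$ is at least this number minus $d\lceil c_0M\rceil$, which proves the claim for small $c_0$.

Given all covariates other than $Z_k$, the matrix $Q$ is fixed. The variables $\tilde\phi_k(Z_{ik})$ are independent and bounded, with variances at least $c$. If $\mu$ is their mean vector, $|w|^2$ has mean at least $|Q\mu|^2+c\operatorname{rank}Q$ and variance at most $C(|Q\mu|^2+\operatorname{rank}Q)$. Thus $|w|^2\ge cM$ with probability tending to one.

For $d\ge2$, $Q$ annihilates constants and the coordinate of any subject who is alone in one of the $K$ bins. Given its own covariates, a subject fails to be alone with probability at most $M_0n/K$. Hence, for any fixed $f$ and $l$,

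$$E\big|Q\{f(Z_{il})\}_i\big|^2\le CM\|f\|_*^2 .$$

This also holds for $d=1$, where $M=n$. Apply it to $\phi_k^*-\tilde\phi_k$, and for $l\ne k$ to $\phi_l^*$ minus its bin average. Since $w=Qw$, the Cauchy–Schwarz inequality and (5) give

$$|w|^{-2}\sum_iw_iy_i=\{1+o_p(1)\}\beta_k^*+O_p(\rho)+O_p(|w|^{-1}),$$

where the last term is the noise. Division by the integral removes the scalar factor, so $\|\tilde\beta_k-\beta_k^*\|=O_p(\rho)$. □

### Theorem 1

Fix a sufficiently small $c_1\in(0,r_1)$. Consider one round of Step III, and condition on all data used before it. Put $u_k=\beta_k^*-\hat\beta_k$ and $\bar u=\max_k\|u_k\|$. Assume the moment statements of Lemma 1, that $\phi_k^*$ is $\phi_k$ times a factor in $[1/2,2]$, and that

$$\bar u,\quad\max_k\|\tilde\beta_k-\beta_k^*\|,\quad\max_k\|\tilde\phi_k-\phi_k^*\|_*\quad\text{are at most }n^{-c_1}.\tag{7}$$

Then the $\psi_k$ are bounded, $\|\psi_k\|\ge c$, and $\|\psi_k-\phi_k^*\|_*\le Cn^{-c_1}$.

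Let $d\mu_l=\chi_l(\mathbf z,\mathbf z')p(\mathbf z)p(\mathbf z')\,d\mathbf z\,d\mathbf z'$ and $\langle v,v'\rangle_l=\int\langle\Pi_l\Delta v,\Delta v'\rangle d\mu_l$. Define an operator $A$ on $\Theta$ by

$$\langle A\vartheta,\vartheta'\rangle=\sum_{l=1}^{q+1}\lambda^l\langle v_\vartheta,v_{\vartheta'^{(l)}}\rangle_l.$$

**LEMMA 2.** *For large $n$:*

*(i) $\|A\|\le C\lambda^{d+1}$ and $\langle A\vartheta,\vartheta\rangle\ge c\kappa^2\|\vartheta\|^2$.*

*(ii) If $\vartheta'$ is a unit vector whose $f$-coordinates vanish, the $f$-coordinates of $(I-\gamma A^\top)^t\vartheta'$ have supremum norm at most $L_n$ for all $t\le T_n$.*

*Proof.* (i) The measure $\mu_l$ has density between $m_0^2$ and $M_0^2$ with respect to the probability measure $\chi_l\,d\mathbf z\,d\mathbf z'$. Under the latter, the pairs $(z_k,z_k')$ are independent, and each is exchangeable with uniform marginals. The two members of a pair are independent unless $k=l\le q$. Therefore, for $v=\sum_kv_k(z_k)$,

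$$c{\sum_k}'\|\Pi_lv_k\|_*^2\le\|v\|_l^2\le C\sum_k\|v_k\|_*^2,\tag{8}$$

where the primed sum omits $k=l$ if $l\le q$. This bounds $\|A\|$.

Any two distinct members of $\{1,\ldots,q\}$ have indices with harmonic mean below $\hat h$. The same is true of $\{1,\ldots,\ell(j),j\}$ for $j>q$. By the definition of $\hat h$, none of these sets is nearly dependent. By (7), every unit linear combination of the $\hat\beta_k$ in such a set has norm at least $\kappa/2$.

Write $\theta=\sum_{k\le q}x_k\hat\beta_k+\Pi_{q+1}\theta$. Then $\|\Pi_l\theta\|\ge\kappa|x_l|/2$ for $l\le q$. Hence, for every $I\subset\{1,\ldots,q\}$,

$$\sum_{l\le q+1,\ l\notin I}\|\Pi_l\theta\|^2\ge c\kappa^2\operatorname{dist}^2\big(\theta,\operatorname{span}\{\hat\beta_k:k\in I\}\big).\tag{9}$$

We apply (9) in three ways.

- For $\theta_k$ with $k\le q$, take $I=\{k\}$. The distance is at least $c\|\theta_k\|$, because $\int\theta_k=0$ and $\int\hat\beta_k=1$.
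- For $\theta_j$ with $j>q$, take $I=\emptyset$.
- For $\hat\beta_j$ with $j>q$, take $I=\{1,\ldots,\ell(j)\}$. This gives $\sum_{l>\ell(j)}\|\Pi_l\hat\beta_j\|^2\ge c\kappa^4$.

Now $2\langle v_\vartheta,v_{\vartheta^{(l)}}\rangle_l\ge\|v_{\vartheta^{(l)}}\|_l^2-\|v_{\vartheta-\vartheta^{(l)}}\|_l^2$. Using (8) and $f_j\perp\psi_j$, we obtain

$$\langle A\vartheta,\vartheta\rangle\ge c\kappa^2\sum_k\|\theta_k\|^2+\sum_{j>q}\big(c\kappa^4\lambda^{\ell(j)+1}-C\lambda^{\ell(j)}\big)\|f_j\|^2.$$

Since $\kappa^4\lambda\to\infty$, (i) follows. It implies

$$\|I-\gamma A\|^2\le1-c\gamma\kappa^2.\tag{10}$$

(ii) For any $\vartheta'\in\Theta$, the $f_j$-coordinate of $A^\top\vartheta'$ is the orthogonal projection, onto the space of admissible $f_j$, of

$$z_j\mapsto2\sum_l\lambda^l\int\langle\Pi_l\hat\beta_j,\Delta v_{\vartheta'^{(l)}}\rangle\chi_l\,p(\mathbf z)p(\mathbf z')\,d\mathbf z_{-j}\,d\mathbf z'.$$

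The term $\hat\beta_jf_j'(z_j)$ contributes $D_j(z_j)f_j'(z_j)$, where $0\le D_j\le C\lambda^{d+1}$. Every other term either involves a bounded $\psi_k$ or is integrated over its own argument against a bounded density. These terms contribute at most $L_n\|\vartheta'\|$ in supremum norm.

The projection first averages over bins, which replaces $D_j$ by its bin average. It then subtracts multiples of the bounded functions $1$ and $\psi_j$, with coefficients at most $L_n\|\vartheta'\|$. As $0\le\gamma D_j\le1$, one application of $I-\gamma A^\top$ increases $\|f_j'\|_\infty$ by at most $L_n\|\vartheta'\|$. By (10) it does not increase $\|\vartheta'\|$. Since $T_n\le L_n$, (ii) follows. □

**LEMMA 3.** *With conditional probability tending to one, the round ends with*

$$\max_k\|\hat\beta_k-\beta_k^*\|\le L_n(\delta+n^{-c_1}\bar u).$$

*Proof.* Let $\bar\phi_k$ be the bin average of $\phi_k^*$ on $K_k$ bins. For $j>q$, decompose it orthogonally as a constant plus $x_j\psi_j+f_j^*$. Define $\vartheta^*\in\Theta$ by these $f_j^*$, by $\theta_k^*=u_k$ for $k\le q$, and by $\theta_j^*=u_j+x_j\hat\beta_j$ for $j>q$. Then $\|\vartheta^*\|\le C$, and the update (4) applied to $\vartheta^*$ returns $\beta_k^*$ exactly. It suffices to bound the error in the $\theta$-coordinates.

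*Approximation error:* Up to a term not depending on $\mathbf z$,

$$E(y\mid\mathbf z)-v_{\vartheta^*}(\mathbf z)=\sum_ku_k(\phi_k^*-\psi_k)+\sum_k\hat\beta_k(\phi_k^*-\bar\phi_k)+\sum_{k\le q}\hat\beta_k\bar\phi_k.$$

At level $l$, the last sum is annihilated: by $\Pi_l$ for $k\ne l$, and by $\Delta$ for $k=l$. Hence (5) and (8) give

$$E\hat g_t(\vartheta)=A(\vartheta^*-\vartheta)+\mathbf b,\qquad\|\mathbf b\|\le L_n(\delta+n^{-c_1}\bar u)=o(1).$$

With $\mathbf e_t=\vartheta_t-\vartheta^*$, the iteration becomes

$$\mathbf e_t=(I-\gamma A)\mathbf e_{t-1}+\gamma\mathbf b+\gamma\mathbf m_t,\tag{11}$$

where the $\mathbf m_t$ are martingale differences.

*Stochastic error:* Put $\nu_l=\min(\nu,\nu^2/K_l)$ for $l\le q$, and $\nu_{q+1}=\nu$. Then

$$\nu_l\ge c\delta^{-2}\ \text{ for all }l,\qquad\nu_l\ge cK_j\ \text{ for }j>q,\ l>\ell(j).\tag{12}$$

The first bound follows from $\hat h\le H(r_l,1/2)\le1/2$. The second follows from $r_j\ge\hat h$ and, for $\ell(j)<l\le q$, from $H(r_l,r_j)\ge\hat h$.

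Each level of (3) is a U-statistic with a symmetric kernel of the form $\chi_lX$. By Hoeffding's variance formula, its variance is at most

$$C\nu^{-1}E\{E(\chi_lX\mid\text{first subject})^2\}+C\nu^{-2}E(\chi_l^2X^2)\le C\nu_l^{-1}E(\chi_lX^2).$$

Here we used the Cauchy–Schwarz inequality and $E(\chi_l\mid\text{first subject})\le M_0$. Consequently

$$E(\langle\mathbf m_t,\vartheta'\rangle^2\mid\text{past})\le C\lambda^{2d+2}\sum_l\nu_l^{-1}\int(1+\|\Delta v_{\vartheta_{t-1}}\|^2)\|\Delta v_{\vartheta'^{(l)}}\|^2d\mu_l.\tag{13}$$

Sum (13) over an orthonormal basis of $\Theta$. Pointwise, the sum of $\|\Delta v_{\vartheta'^{(l)}}\|^2$ is at most $C(1+\sum_{j:\ell(j)<l}K_j)\le C\nu_l$. Therefore

$$E(\|\mathbf m_t\|^2\mid\text{past})\le C\lambda^{2d+2}(1+\|\mathbf e_{t-1}\|^2).$$

Since $\gamma\lambda^{2d+2}=\kappa^3$, equations (10) and (11) yield

$$E\|\mathbf e_t\|^2\le(1-c\gamma\kappa^2)E\|\mathbf e_{t-1}\|^2+C\gamma\kappa^{-2}.$$

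Thus $\max_tE\|\mathbf e_t\|^2\le L_n$.

Now take a unit vector $\vartheta'$ with vanishing $f$-coordinates, and put $\vartheta_t'=(I-\gamma A^\top)^{T_n-t}\vartheta'$. By (11),

$$\langle\mathbf e_{T_n},\vartheta'\rangle=\langle\mathbf e_0,\vartheta_0'\rangle+\gamma\sum_{t=1}^{T_n}\langle\mathbf b+\mathbf m_t,\vartheta_t'\rangle.$$

The first term is $O\{\exp(-c\log^2n)\}$ by (10). Lemma 2(ii), (12) and (13) give $E\langle\mathbf m_t,\vartheta_t'\rangle^2\le L_n\delta^2$. Hence $E\langle\mathbf e_{T_n},\vartheta'\rangle^2\le L_n(\delta^2+\|\mathbf b\|^2)$. The $\theta$-coordinates have dimension at most $d^2$, so Markov's inequality, with one more logarithm, completes the proof. □

*Proof of Theorem 1.* By Lemma 1 and the proof of Proposition 1, the conditions of the first round hold with probability tending to one. Lemma 3 preserves (7), since $\hat h\ge r_1>c_1$. After $R\ge1/(2c_1)$ rounds,

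$$\max_k\|\hat\beta_k-\beta_k^*\|\le L_nn^{-\hat h}$$

with probability tending to one, uniformly over $\mathcal P$.

Choose $\epsilon_0$ so small that every set which is independent at $\boldsymbol\beta^\circ$ has a uniformly nonsingular Gram matrix throughout the neighbourhood. With probability tending to one, no such set is nearly dependent, so $\hat h\ge h(\boldsymbol\beta^\circ)$. Lemma 1 bounds the remaining error $\|\beta_k^*-\beta_k\|$. □

### Theorem 2, parts (a) and (b)

We use Le Cam's method for mixtures. Suppose that $\boldsymbol\beta$ is fixed under each of two priors, that the two values are $2\rho$ apart, and that the laws of the data are within $1/2$ in total variation. Then every estimator errs by at least $\rho$, with probability at least $1/4$, in some model.

Our priors use a size-biasing device familiar from planted models (Achlioptas & Coja-Oghlan (2008)). Given a measure $Q(d\zeta)$ and positive functions $\varrho_\zeta$ on $[0,1]^d$, take $p_\zeta=\varrho_\zeta/\int\varrho_\zeta$ and a prior proportional to $(\int\varrho_\zeta)^nQ(d\zeta)$. The posterior of $\zeta$ given the covariates is then proportional to

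$$\prod_{i=1}^n\varrho_\zeta(\mathbf Z_i)\,Q(d\zeta).\tag{14}$$

All the models perturb $m^\circ=\sum_k\beta_k^\circ\phi^\circ(z_k)$ and have uniform observation times. The small means of the perturbed components are moved into $\beta_0$, which leaves $m$ unchanged. A step function $g$ on $K$ bins satisfies, for $r\le1/2$,

$$\int_0^{1-u}\{g(z+u)-g(z)\}^2dz\le4\|g\|_\infty^2\min(1,Ku)\le4\|g\|_\infty^2(Ku)^{2r}.\tag{15}$$

When we need $\beta_k^\circ\ne\beta_l^\circ$, we first move $\beta_k^\circ$ by a small fixed amount within the neighbourhood.

*Proof of (a).* Take $\mathbf Z$ uniform and perturb $\beta_1^\circ$ by functions $f$ with $\int f=0$. With $U=0$ and standard normal errors, the Kullback–Leibler divergence between two such models is at most $nN\|f-f'\|^2$. The usual construction (Tsybakov (2009), Section 2.6), with bumps of zero integral, gives $(nN)^{-s/(2s+1)}$.

Next fix a smooth $f\ne0$ with $|f|\le1$, and let $U$ be $f$ times a standard normal variable. The alternatives $\beta_1^\circ\pm n^{-1/2}f$ have divergence at most $1/6$, which gives $n^{-1/2}$. □

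*Proof of (b).* By (a), we may assume $r_1<1/2$. Arrange that $\beta_2^\circ\ne\beta_1^\circ$. Put $K=\lceil n^{2/(2r_1+1)}\rceil$, $\theta=c_2K^{-r_1}$ and $x(\mathbf z)=c_2\phi^\circ(z_2)$, with $c_2$ small. Choose an integer $P$ with $n\theta^{P+1}\to0$.

Let $\xi'$ be uniform on $[-1,1]$, with orthonormal polynomials $\mathcal L_0,\mathcal L_1,\ldots$. Let $u(\mathbf z)$ be the bin of $z_1$ among $K$ bins. Apply (14) with $\zeta=(\xi_u)$ uniform on $[-1,1]^K$ under $Q$, and

$$\varrho_\zeta(\mathbf z)=\sum_{a=0}^P\mathcal L_a(\xi_{u(\mathbf z)})\,E\mathcal L_a\{\xi'-x(\mathbf z)\}=1+O(c_2).$$

Put $F(\mathbf z)=x(\mathbf z)+\xi_{u(\mathbf z)}$ and $m^\pm=m^\circ\pm\theta\beta_1^\circ F$. By (15), these models lie in the class. Their second coefficient functions are $(\beta_2^\circ\pm c_2\theta\beta_1^\circ)/(1\pm c_2\theta)$, which are at least $c\theta$ apart.

Let $U_i=\varepsilon_i\beta_1^\circ$ with $\varepsilon_i\sim N(0,1/B)$. It suffices to compare the laws of $\{\pm\theta F(\mathbf Z_i)+\varepsilon_i\}_i$ given the covariates. By (14), different bins are conditionally independent.

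If subject $i$ is alone in its bin, the first $P$ posterior moments of $F(\mathbf Z_i)$ are those of $\xi'$. They therefore agree with those of $-F(\mathbf Z_i)$. Taylor expansion of the normal density in $L^1$ bounds the total variation for that subject by $C\theta^{P+1}$, so all such subjects contribute $o(1)$.

The expected number of other subjects is at most $M_0n^2/K$. By convexity, they contribute expected divergence at most $C\theta^2n^2/K\le Cc_2^2$. For small $c_2$, Pinsker's inequality makes the total variation less than $1/2$. Finally, $\theta\asymp n^{-H(r_1,1/2)}$. □

### Theorem 2, part (c)

Fix an index $j$ and a nonempty set $D$ of other indices. Give $Z_j$ a partition into $L$ *coarse* bins, and each $Z_l$, $l\in D$, a partition into $K$ *fine* bins. Suppose that, for some $\epsilon>0$,

$$K\ge L,\qquad KL\ge n^{2+2\epsilon},\qquad L\le2n^{1+\epsilon}.\tag{16}$$

A *row* is a pair $(i,l)$ with $i\le n$ and $l\in D$. It has colour $l$, the fine bin $(l,u)$ containing $Z_{il}$, and the coarse bin $v$ containing $Z_{ij}$. A row is *isolated* if no other row has its fine bin.

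Form a bipartite multigraph whose nodes are the coarse bins and the fine bins with at least two rows. Each non-isolated row is an edge. Call the design *good* if every component is a tree with at most $\bar m$ edges, where $\bar m>d(2+\epsilon)/\epsilon$ is a fixed integer.

**LEMMA 4.** *Under (16), the design is good with probability tending to one, uniformly over densities $p\le M_0$.*

*Proof.* A *fine link* between two subjects is the event that they share a fine bin of a specified colour. A *coarse link* is the event that they share a coarse bin. By (16), $n/K\le n^{-\epsilon}$. Hence, for $0\le2b\le a$,

$$n^aK^{-(a-b)}L^{-b}=\{n^2/(KL)\}^b(n/K)^{a-2b}\le n^{-\epsilon a}.\tag{17}$$

Events involving $a$ subjects may be evaluated under the uniform density at the cost of a factor $M_0^a$.

Suppose that a component has more than $\bar m$ edges. Take a connected subgraph with $\bar m+1$ edges, and add an edge at each fine node of degree one. The result involves $a$ subjects, with $\bar m/d<a\le2\bar m+2$. Its fine nodes join these subjects into $b$ connected classes, each of size at least two. The subjects therefore have a spanning tree with $a-b$ fine links and $b-1$ coarse links. By (17), the expected number of such trees is at most $CLn^{-\epsilon\bar m/d}=o(1)$.

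Suppose instead that there is a cycle with at most $\bar m$ edges. At each of its coarse nodes, the two edges belong either to one subject or to two. Let $b$ nodes be of the second kind, and let $a$ be the number of subjects. These subjects form a cycle of $a-b$ fine links and $b$ coarse links, with $2b\le a$. The two links at any subject involve different coordinates, so all the links are independent under the uniform density. By (17), the expected number of such cycles is $o(1)$. □

We next construct Gaussian latent variables whose posterior covariance can be controlled on good designs.

A *block* of width $w$ attaches independent standard normal vectors $\xi_{l,u},\eta_v\in\mathbb R^w$ to the fine and coarse bins. Let $\zeta_l(\mathbf z)\in\mathbb R^{2w}$ stack the vectors $\xi_{l,u}$ and $\eta_v$ of the bins containing $z_l$ and $z_j$. For $w\times2w$ matrices $\Gamma=(\Gamma_l)_{l\in D}$, put

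$$S_\Gamma(\mathbf z)=-\frac12\sum_{l\in D}\big\{|\Gamma_l\zeta_l(\mathbf z)|^2-|\xi_{l,u}|^2\big\}.\tag{18}$$

This vanishes at $\Gamma^0$, defined by $\Gamma_l^0=(I,0)$. With $\varrho_\zeta=\exp S_\Gamma$, the measure (14) has precision matrix $\Omega$ given by the quadratic form

$$\sum_v|\eta_v|^2+\sum_{l,u}(1-n_{l,u})|\xi_{l,u}|^2+\sum_{i,l}|\Gamma_l\zeta_l(\mathbf Z_i)|^2,\tag{19}$$

where $n_{l,u}$ counts the rows in the fine bin.

For each isolated row, replace the variable $\xi_{l,u}$ by $\Gamma_l\zeta_l(\mathbf Z_i)$. This is possible when the left half of $\Gamma_l$ is invertible. Then (19) splits into identity forms for the isolated rows and empty fine bins, and one form for each component of the graph.

On good designs only finitely many component forms occur. Call $\Gamma$ *regular* if all of them, and the left halves of the $\Gamma_l$, are invertible. At $\Gamma^0$ they are all identities.

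A *read-out* is an array indexed by rows,

$$F_{il}=a_l^\top\xi_{l,u}+a_0^\top\eta_v,$$

with fixed vectors $a_l,a_0$. Identify $F$ with the matrix of this linear map. For regular $\Gamma$, write $\operatorname{cov}_\Gamma(F,F')=F\Omega^{-1}F'^\top$, whether or not $\Omega$ is positive definite.

The entry of this matrix at two rows depends only on their *type*. By this we mean the isomorphism class of the coloured components containing their coarse bins, with the two rows marked and an isolated row attached as a pendant edge. There are finitely many types, whatever $n$, $K$ and $L$. For each type the entry is a rational function of $\Gamma$, with a denominator that does not vanish at regular points.

Let $\mathcal S$ be the linear span of all $\operatorname{cov}_\Gamma(F,F)$, over all widths, regular $\Gamma$ and read-outs. It is a space of functions on a finite set of types. It is thus finite-dimensional and closed, and it does not depend on $n$.

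For width one, with all $\Gamma_l$ equal, let $G_{il}=\Gamma_l\zeta_l(\mathbf Z_i)$ and $\mathcal R(\Gamma)=\operatorname{cov}_\Gamma(G,G)$.

**LEMMA 5.** *(i) The identity matrix is a limit of matrices $\mathcal R(\Gamma)$ with $\Gamma$ regular.*

*(ii) If $X\in\mathcal S$ and $\Lambda$ multiplies each row of colour $l$ by a number $\lambda_l$, then $\Lambda X\Lambda\in\mathcal S$.*

*Proof.* (i) Take $\Gamma_l=\sigma(1,x)$. On isolated rows, $\mathcal R$ is the identity.

On a tree, let $A_f$ and $A_c$ be the incidence matrices of the edges with the fine and coarse nodes. Let $E$ be diagonal with entries $1/(n_{l,u}-1)$. The Woodbury identity applied to (19) shows that

$$\mathcal R=I-\{I+\sigma^2(x^2A_cA_c^\top-A_fEA_f^\top)\}^{-1},$$

and that the component form is invertible whenever the matrix in braces is.

The rows of $(A_f,A_c)$ are linearly independent, as one sees by removing leaves. Hence the polynomial $y\mapsto\det(yA_cA_c^\top-A_fEA_f^\top)$ is nonzero at $y=-1$. Choose $x$ so that $x^2$ is not a root for any of the finitely many trees, and let $\sigma\to\infty$.

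(ii) By linearity, first take $X=\operatorname{cov}_\Gamma(F,F)$. Append to this block a regular block of width one from (i), with read-out $G$. Couple the two blocks by replacing $G_{il}^2$ in (19) with $(G_{il}-t\lambda_lF_{il})^2$. This defines a block of width $w+1$, regular for small $t$.

At $t=0$ its precision matrix is block diagonal, with derivative $-(G^\top\Lambda F+F^\top\Lambda G)$. Therefore

$$\frac d{dt}\Big|_{t=0}\{\operatorname{cov}(G,F)+\operatorname{cov}(F,G)\}=\mathcal R\Lambda X+X\Lambda\mathcal R.$$

The expression in braces lies in $\mathcal S$ by polarization, and hence so does its derivative. Letting $\mathcal R\to I$ shows that the map $\mathcal T_\Lambda X=\Lambda X+X\Lambda$ preserves $\mathcal S$. Finally, $2\Lambda X\Lambda=\mathcal T_\Lambda^2X-\mathcal T_{\Lambda^2}X$. □

Lemma 5 uses large matrices $\Gamma$, which would violate Assumption 2. The next lemma reproduces their effect with matrices close to $\Gamma^0$.

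**LEMMA 6.** *Assume (16). Let $x_l(\mathbf z)$, $l\in D$, be fixed bounded functions, and let $\lambda_l=1+O(n^{-c})$. There are a prior on $\zeta$, densities $p_\zeta=1+O(1/\log n)$, and step functions depending on $\zeta$ with the following properties. The functions $g_0,g_0'$ are constant on coarse bins, the functions $g_l,g_l'$, $l\in D$, are constant on fine bins, and all are bounded by $L_n$. Jointly with the covariates, the arrays*

$$g_0(Z_{ij})+g_l(Z_{il})\qquad\text{and}\qquad x_l(\mathbf Z_i)+\lambda_l\{g_0'(Z_{ij})+g_l'(Z_{il})\}$$

*have laws at total variation distance $o(1)$.*

*Proof.* Put $\tau=(\log n)^{-3}$.

*Interpolation:* Fix a regular $\Gamma$, and let $f(t)$ be either $\operatorname{cov}(F,F)$ or $\mathcal R$ evaluated at $\Gamma^0+t(\Gamma-\Gamma^0)$. There is a polynomial $\pi$, nonzero at $0$ and $1$, such that $\pi f$ is a polynomial of some degree $P$. Lagrange interpolation expresses $f(1)$ as a linear combination of $f(0),f(\tau),\ldots,f(P\tau)$, with coefficients $O(\tau^{-P})$.

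Apply this to a fixed basis of $\mathcal S$ chosen among its generators. Apply it also to a fixed representation of $I$ as a linear combination of matrices $\mathcal R(\Gamma)$, which exists by Lemma 5(i) and finite dimensionality. We obtain two families of blocks, of bounded number and width, all within $C\tau$ of $\Gamma^0$.

- The *covariance blocks* have read-outs $F_a$ with bounded coefficients and covariances $X_a$. Every $X\in\mathcal S$ equals $\sum_ac_aX_a$ with $|c_a|\le L_n\|X\|_{\max}$, where $\|X\|_{\max}$ is the largest absolute entry.
- The *mean blocks* have width one, read-outs $G_b$ and covariances $\mathcal R_b$. They satisfy $\sum_bd_b\mathcal R_b=I$ with $|d_b|\le L_n$.

For these blocks the component forms are within $o(1)$ of the identity, so the covariances are those of proper Gaussian distributions.

*Matching the means:* Take one copy of each covariance block and two copies of each mean block, all independent. In the first copy of each mean block, replace $\Gamma_l\zeta_l(\mathbf z)$ in (18) by $\Gamma_l\zeta_l(\mathbf z)-\tau x_l(\mathbf z)$. Let $\varrho_\zeta$ be the exponential of the sum of all the resulting functions (18).

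On a good design, the normalized measure (14) is Gaussian, with independent blocks. The read-out $G_b$ of a shifted copy has mean $\tau\mathcal R_b\mathbf x$, where $\mathbf x=\{x_l(\mathbf Z_i)\}$. The read-out $G_b'$ of the unshifted copy has mean zero. Both have covariance $\mathcal R_b$. Thus

$$F=\tau^{-1}\sum_bd_bG_b+\sum_aF_a$$

has mean $\mathbf x$ and a covariance $X^*\in\mathcal S$ with $\|X^*\|_{\max}\le L_n$.

*Matching the covariances:* By Lemma 5(ii), $\Lambda^{-1}X^*\Lambda^{-1}-X^*$ belongs to $\mathcal S$. Its entries are at most $L_nn^{-c}$, so it equals $\sum_ac_aX_a$ with $c_a=o(1)$. These coefficients do not depend on the design. Define

$$F'=\tau^{-1}\sum_bd_bG_b'+\sum_a(1+c_a)^{1/2}F_a.$$

This array has mean zero and covariance $\Lambda^{-1}X^*\Lambda^{-1}$. On every good design, $F$ and $\mathbf x+\Lambda F'$ therefore have the same Gaussian law. The coarse and fine parts of $F$ define $g_0,g_l$, and those of $F'$ define $g_0',g_l'$.

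*Truncation:* To define the prior, let $Q$ be the standard normal measure restricted to the set $\mathcal A$ where every latent coordinate is at most $\log n$ in absolute value. On $\mathcal A$ the step functions are bounded by $L_n$, and $|\log\varrho_\zeta|\le C\tau\log^2n=C/\log n$. Lemma 4 applies to each $p_\zeta$, so the design is good with probability tending to one.

Given a good design, the posterior is the Gaussian measure above conditioned on $\mathcal A$. By the splitting of (19), each latent coordinate has bounded mean and variance under that Gaussian measure. There are polynomially many coordinates, so $\mathcal A$ has Gaussian probability $1-o(1)$, uniformly over good designs. Conditioning on $\mathcal A$ thus changes each of the two laws by $o(1)$ in total variation. □

*Proof of (c).* Passing to a minimal dependent subset cannot increase $H(I)$, so assume that $I$ is minimal. It has at least two members, since $\int\beta_k^\circ=1$. Let $j$ be a member with largest smoothness index, and put $D=I\setminus\{j\}$, $b=r_j$ and $a=\max_{l\in D}r_l$. If $b=1/2$, the claim follows from (b), so suppose $b<1/2$.

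By minimality, the $\beta_l^\circ$, $l\in D$, are linearly independent, and

$$\beta_j^\circ=\sum_{l\in D}\alpha_l\beta_l^\circ,\qquad\text{with every }\alpha_l\ne0.$$

Put $\delta=n^{-(1+\epsilon)H(a,b)}$, $K=\lceil\delta^{-1/a}\rceil$, $L=\lceil\delta^{-1/b}\rceil$ and $\theta=n^{-\epsilon}\delta$. Then (16) holds. By (15), the step functions of Lemma 6, multiplied by $O(\theta)$, are admissible perturbations of $\phi^\circ$.

Under the first hypothesis, take the coefficient functions $\boldsymbol\beta^\circ$, with $\phi_j=\phi^\circ+\theta g_0$ and $\phi_l=\phi^\circ+\theta\alpha_lg_l$ for $l\in D$. The other components equal $\phi^\circ$. Then

$$m=m^\circ+\theta\sum_{l\in D}\alpha_l\beta_l^\circ\{g_0(z_j)+g_l(z_l)\}.\tag{20}$$

The second hypothesis depends on the size of $I$.

*Case $|I|\ge3$.* Choose numbers $\pi_l$, $l\in D$, not all zero, with $\sum_l\pi_l=0$. Replace $\beta_j^\circ$ by $\beta_j^\circ+\theta\sum_l\pi_l\beta_l^\circ$, which still integrates to one. Put $\lambda_l=1+\theta\pi_l/\alpha_l$ and $x_l(\mathbf z)=\pi_l\phi^\circ(z_j)/\alpha_l$.

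*Case $|I|=2$.* Here $D=\{l\}$ and $\alpha_l=1$. Since $d\ge3$, there is a $k\notin I$, and we may arrange that $\beta_k^\circ\ne\beta_l^\circ$. Replace $\beta_k^\circ$ by $(\beta_k^\circ+\theta\beta_l^\circ)/(1+\theta)$, and take $\phi_k=(1+\theta)\phi^\circ$. Put $\lambda_l=1$ and $x_l(\mathbf z)=\phi^\circ(z_k)$.

In both cases take $\phi_j=\phi^\circ+\theta g_0'$ and $\phi_l=\phi^\circ+\theta\alpha_l\lambda_lg_l'$ for $l\in D$. Then

$$m=m^\circ+\theta\sum_{l\in D}\alpha_l\beta_l^\circ\big[x_l(\mathbf z)+\lambda_l\{g_0'(z_j)+g_l'(z_l)\}\big].\tag{21}$$

For large $n$, all these models belong to $\mathcal P(\boldsymbol\beta^\circ,\epsilon_0)$. By Lemma 6, the laws of $\{\mathbf Z_i,m(\cdot,\mathbf Z_i)\}_{i\le n}$ under (20) and (21) are within $o(1)$ in total variation. The same holds for the data, under any common law of $U$ and the errors.

The two values of $\boldsymbol\beta$ are nonrandom and at least $c\theta\ge cn^{-H(I)-2\epsilon}$ apart. Since $\epsilon$ is arbitrary, (c) follows. The last assertion of Theorem 2 follows from (a)–(c) and Theorem 1. □
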